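\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amsthm,amssymb}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\av}[1]{\langle #1\rangle}
\newcommand{\ah}{\widehat{\alpha}}
\newcommand{\bh}{\widehat{b}}
\newcommand{\sh}{\widehat{s}}
\newcommand{\KL}{\mathrm{KL}}

\begin{document}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\begin{center}
{\LARGE Fitted Ranges of SPDE Approximations on Grids}

\vspace{16pt}
\textbf{Abstract}
\end{center}

We determine the range that the stochastic partial differential equation (SPDE) likelihood selects when it is fitted to exact values of a Mat\'ern field on a grid whose spacing $\Delta$ tends to zero. The answer depends on the dimension. For the standard second-order equation on a large domain, the fitted range is too long by a factor of $1.24$ on the line, and it shrinks to zero like $\Delta^{1/2}$ in three dimensions. In the plane it diverges like $\Delta^{1-\beta}$, where $\beta=\pi/(3\log 2)$. On a fixed square it also diverges, and to leading order it is deterministic and independent of the true range. The planar divergence persists, with other exponents, for every integer smoothness, every fixed refinement of the mesh, and gridbox averages. Measurement noise of fixed size removes it. So does a two-coefficient correction to the stencil, which makes the estimates of range and variance consistent.

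\section{Introduction}

A Mat\'ern field on $\R^d$ with variance $\sigma^2$, inverse range $\alpha$ and smoothness $\nu$ has covariance function
\begin{align}
M[h]=\frac{\sigma^2}{2^{\nu-1}\Gamma(\nu)}(\alpha\|h\|)^\nu K_\nu(\alpha\|h\|).
\end{align}
When $\nu+d/2$ is an integer, the SPDE approximation of Lindgren et al.\ (2011) replaces this field by a Markov random field with a sparse inverse covariance matrix. We ask which value of $\alpha$ the approximate likelihood chooses when the data lie on a fine grid.

The question comes from Guinness (2019). He showed that the approximation has too much power at the highest grid frequencies, by factors that stay away from one as the spacing $\Delta$ decreases. His simulations in the plane found that $\sigma^2\alpha^2$ is underestimated, less so with a mesh of double resolution or with noisy data. He proposed that the excess power explains the overestimation of the range reported by Lee and Kaufman in the discussion of Lindgren et al.\ (2011), which had been associated with boundary effects. The size of the error in the range was not determined. Since the spectral density is wrong only by a bounded factor, one might expect the same of the range. We find that this holds on the line and fails in two and three dimensions.

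For the exact likelihood on a fixed domain with $d\le3$, the microergodic parameter $\sigma^2\alpha^{2\nu}$ is consistently estimable and $\alpha$ is not (Zhang, 2004; Kaufman and Shaby, 2013). A recent preprint (arXiv:2612.19977) shows that the fitted range on a grid then has a random limit. For the SPDE approximation, Bolin (2014) remarked that discretization can bias the estimates, Bolin and Kirchner (2020) examined estimates by simulation, and Sanz-Alonso and Yang (2022) found mesh sizes that preserve posterior contraction rates with noisy data. Rue and Tjelmeland (2002) observed that Markov fields fitted by Kullback--Leibler (KL) divergence can match long-distance correlations poorly. We also rely on a fact stressed by Besag (1981) and Besag and Kooperberg (1995): planar lattice models respond only logarithmically to a parameter near the edge of stationarity. We know of no earlier limit theorem for the range fitted by the SPDE likelihood.

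The effect is large on grids of ordinary resolution. Take $d=2$, $\nu=1$ and an infinite grid, so that there is no boundary. The fitted range is $1.6$ times the true one when $\alpha\Delta=0.2$, about $5$ times when $\alpha\Delta=0.01$, and about $15$ times when $\alpha\Delta=0.001$.

Section \ref{background} sets up the likelihood, and Section \ref{results} states the theorems. Section \ref{numerical} evaluates the formulas, and Section \ref{discussion} discusses their scope. The appendices contain supporting propositions and all proofs.

\section{Background}\label{background}

We measure distance in units of $\Delta$ and write
\[
p=\nu+d/2,\qquad \kappa=\alpha\Delta,\qquad a=\kappa^2,\qquad \lambda(\theta)=\sum_{j=1}^d4\sin^2(\theta_j/2).
\]
Angle brackets $\av{\cdot}$ denote the average over $\theta\in[-\pi,\pi]^d$. A field on $\Z^d$ has spectral density $f$ if its covariance at lag $h$ is $\av{fe^{ih\cdot\theta}}$.

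The data $Y$ are the grid values of a mean-zero Gaussian Mat\'ern field with known $\nu$. We divide them by the square root of $(4\pi)^{d/2}\sigma^2\kappa^{2\nu}\Gamma(p)/\Gamma(\nu)$, which does not affect the fitted range. Their aliased spectral density is then
\begin{align}\label{f}
f_a(\theta)=\sum_{k\in\Z^d}\big(a+\|\theta+2\pi k\|^2\big)^{-p}.
\end{align}
On the same scale, the SPDE approximation with trial parameters $\widetilde\sigma^2$ and $\widetilde\alpha$ has spectral density $sg_b$, where
\begin{align}\label{g}
g_b=(b+\lambda)^{-p},\qquad b=(\widetilde\alpha\Delta)^2,\qquad s=\frac{\widetilde\sigma^2\widetilde\alpha^{2\nu}}{\sigma^2\alpha^{2\nu}}.
\end{align}
The correct parameters are $b=a$ and $s=1$.

Consider first the standard choice $p=2$, with $d\le3$. We observe $Y$ on $\{1,\dots,n\}^d$, a domain of physical side length $L=n\Delta$. Let $\Lambda_n$ be the graph Laplacian of this box, which is the cell-centered discretization with Neumann boundary conditions. Its eigenvalues are $\lambda(\pi k/n)$ for $k\in\{0,\dots,n-1\}^d$. The SPDE inverse covariance matrix is $s^{-1}(bI+\Lambda_n)^2$. Define
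\[
S_j=n^{-d}\,Y^T\Lambda_n^jY,\qquad G_n(b)=n^{-d}\operatorname{tr}(bI+\Lambda_n)^{-1}.
\]
Up to a constant, $-2n^{-d}$ times the loglikelihood is
\begin{align}\label{lik}
\log s+\frac{b^2S_0+2bS_1+S_2}{s}-\frac{2}{n^d}\log\det(bI+\Lambda_n).
\end{align}
The estimates $\sh$ and $\bh=(\ah\Delta)^2$ minimize \eqref{lik} over all $s,b>0$. They satisfy
\begin{align}\label{score}
\sh=\bh^{\,2}S_0+2\bh S_1+S_2,\qquad U(\bh)=0,\quad\text{where}\quad
U(b)=\frac{bS_0+S_1}{b^2S_0+2bS_1+S_2}-G_n(b).
\end{align}

To remove the boundary altogether, we also consider the infinite grid. There the fitted parameters are defined as the minimizers of the KL divergence per site,
\begin{align}
\KL(f,g)=\tfrac12\av{f/g-1-\log(f/g)},
\end{align}
with $f=f_a$ and $g=sg_b$. This is the population form of the likelihood of Whittle (1954). We refer to this case as $L=n=\infty$. Equation \eqref{score} still holds, with $S_j$ and $G_n$ replaced by
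\[
m_j=\av{\lambda^jf_a},\qquad G(b)=\av{(b+\lambda)^{-1}}.
\]

\section{Fitted Ranges of SPDE Approximations}\label{results}

Throughout, $\sigma^2$ and $\alpha$ are fixed, $\Delta\to0$, and $L$ may depend on $\Delta$. The condition $L\to\infty$ allows arbitrarily slow growth, and it includes the infinite grid. Limits of random quantities are in probability. In Theorems \ref{t1}--\ref{t3} and \ref{t6}, it is part of the assertion that the estimates exist and are unique with probability tending to one.

\subsection{One Dimension, $\nu=3/2$}

\begin{theorem}\label{t1}
Let $d=1$, $\nu=3/2$ and $L\to\infty$. Then $\sh\to2/3$ and $\ah/\alpha\to r_0$, where $r_0\approx0.807$ is the real root of $r^3+r=4/3$.
\end{theorem}

In the limit the range is too long by $24\%$ and the variance is too large by $27\%$. Here a bounded error in the spectral density causes a bounded error in the parameters.

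\subsection{Two Dimensions, $\nu=1$}

Let $\gamma$ be Euler's constant, and define
\begin{align}
\beta=\frac{\pi}{3\log2}\approx1.511,\qquad B_2=\sqrt{32}\,\Big(\frac{e^{\gamma-1/2}}{2}\Big)^{\beta}\approx2.231,\qquad \xi=\alpha L(\alpha\Delta)^{\beta-1}.
\end{align}
Our main theorem covers fixed domains and every rate of growth of the domain.

\begin{theorem}\label{t2}
Let $d=2$ and $\nu=1$, and suppose that $L$ is bounded away from zero. Then $\sh\to1/\beta$ and $\ah\to0$, so the fitted range and the fitted variance both tend to infinity. More precisely:
\begin{enumerate}
\item[(a)] If $\xi\to\infty$, which includes the infinite grid, then
\[
\ah/\alpha=B_2\,(\alpha\Delta)^{\beta-1}\{1+o_P(1)\}.
\]
\item[(b)] If $\xi$ is bounded away from $0$ and $\infty$, then $\ah/\Delta^{\beta-1}$ lies between two positive constants with probability tending to one.
\item[(c)] If $\xi\to0$, then $(\ah L)^2\log(1/\xi)\to2\pi$. In particular, for fixed $L$,
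\[
1/\ah=L\sqrt{\frac{(\beta-1)\log n}{2\pi}}\,\{1+o_P(1)\}.
\]
\end{enumerate}
\end{theorem}

The origin of the exponent can be seen in \eqref{score}. For $b\ll a$, the likelihood equation on the infinite grid reads $G(b)\approx m_1/m_2$. The mean squared gradient $m_1$ is about $(4\pi)^{-1}\log(1/a)$, as it would be if the approximation were exact. The mean squared Laplacian $m_2$ would then tend to $1$, but it tends to $3\log2/\pi$ instead. Since $G(b)\approx(4\pi)^{-1}\log(1/b)$, this constant factor turns into the power law $b\asymp a^\beta$.

Part (a) confirms the explanation proposed by Guinness (2019), because it holds with no boundary present. Part (c) applies when the range in (a) would exceed the size of the domain. For fixed $L$, the leading term involves neither the data nor the true range.

\subsection{Three Dimensions, $\nu=1/2$}

In three dimensions $G(0)$ is finite, and $G(0)\approx0.252731$ (Watson, 1939).

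\begin{theorem}\label{t3}
Let $d=3$, $\nu=1/2$ and $L\to\infty$. Then $\sh\to(60-24\sqrt2)/(8\pi)\approx1.037$ and
\[
\ah^2\Delta/\alpha\to B_3=(60-24\sqrt2)\,G(0)-6\approx0.586.
\]
\end{theorem}

The bias changes direction, and the fitted range tends to zero like $\Delta^{1/2}$. The microergodic parameter is wrong by less than $4\%$, so a study of that parameter alone would not reveal the problem.

\subsection{Two Dimensions, Finer Meshes, Gridbox Averages and Noise}

We now take $d=2$, any integer $\nu\ge1$, and the infinite grid. If the approximation is built on a mesh of spacing $\Delta/m$ and restricted to the data grid, then $g_b$ becomes
\begin{align}
g_{b,m}=\sum_{k\in\{0,\dots,m-1\}^2}(b+\lambda_k)^{-p},\qquad \lambda_k(\theta)=m^2\lambda\big((\theta+2\pi k)/m\big).
\end{align}
If the data are gridbox averages, then $f_a$ becomes
\begin{align}
\bar f_a(\theta)=\sum_{k\in\Z^2}\frac{w(\theta+2\pi k)}{(a+\|\theta+2\pi k\|^2)^{p}},\qquad w(\theta)=\prod_{j=1}^2\frac{\sin^2(\theta_j/2)}{(\theta_j/2)^2}.
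\end{align}

\begin{theorem}\label{t4}
Let $d=2$, and fix integers $\nu\ge1$ and $m\ge1$. For point values let $f=f_a$ and $c=\av{f_0/g_{0,m}}$. For gridbox averages let $f=\bar f_a$ and $c=\av{\bar f_0/g_{0,m}}$.
\begin{enumerate}
\item[(a)] In all cases $0<c<1$. The constant $c$ is strictly smaller for averages than for point values, and for $m=1$ it strictly decreases with $\nu$.
\item[(b)] For small $\Delta$, $\KL(f,sg_{b,m})$ attains its minimum over $s,b>0$, and every minimizer satisfies
\[
C^{-1}(\alpha\Delta)^{1/c-1}\le\ah/\alpha\le C(\alpha\Delta)^{1/c-1},
\]
where $C$ depends only on $\nu$ and $m$.
\item[(c)] Existence and the upper bound remain true when a nugget is also fitted, that is, for the model $s(g_{b,m}+\eta)$ with $\eta\ge0$ free.
\end{enumerate}
\end{theorem}

Thus neither a fixed refinement nor a fitted nugget stops the divergence. Guinness (2019) asked whether the approximation is more or less accurate for gridbox averages. As far as the fitted range is concerned, it is less accurate.

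The outcome is different when the data really contain noise. For $\nu=1$, independent errors of variance $\sigma^2\tau^2$ add $\eta_0=\tau^2/(4\pi a)$ to $f_a$.

\begin{theorem}\label{t5}
Let $d=2$, $\nu=1$, and fix $\tau>0$. Suppose that $s,b>0$ and $\eta\ge0$ depend on $\Delta$ and satisfy
\[
\KL\big(f_a+\eta_0,\,s(g_b+\eta)\big)\le\KL(f_a+\eta_0,\,g_a+\eta_0),
\]
as any minimizer does. Then $s\to1$, $b/a\to1$ and $\eta/\eta_0\to1$.
\end{theorem}

\subsection{Two Dimensions, a Corrected Stencil}

Return to noise-free point values with $d=2$ and $\nu=1$. The bias enters through $m_1$ and $m_2$, so two adjustable coefficients can cancel it. Tuning higher-order lattice terms to cancel a discretization error is a familiar idea in lattice field theory (Symanzik, 1983). Put $\mu_2=1/\beta$ and
\begin{align}\label{mu}
\mu_3=\frac{288\log2-36\log3-60\log5}{8\pi},\qquad
\mu_4=\frac{3232\log2-576\log3-800\log5}{8\pi}.
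\end{align}
Let $u\approx0.1939$ and $v\approx-0.01193$ solve
\begin{align}\label{uv}
\mu_2+u\mu_3+v\mu_4=1,\qquad u\mu_2+v\mu_3=\frac{\log8+2\gamma-2}{4\pi}.
\end{align}

\begin{theorem}\label{t6}
Let $d=2$, $\nu=1$ and $L\to\infty$. The matrix
\[
s^{-1}(bI+\Lambda_n)^2(I+u\Lambda_n+v\Lambda_n^2)
\]
is positive definite and has at most $41$ nonzero entries in each row. If it is used as the inverse covariance matrix, then the maximum likelihood estimates satisfy $\ah\to\alpha$ and $\widehat\sigma^2\to\sigma^2$.
\end{theorem}

The range is therefore consistently estimable whenever the domain grows. The divergence in Theorem \ref{t2} is caused by the approximation and not by a lack of information in the data.

\section{Numerical Results}\label{numerical}

The values in this section come from evaluating formulas for the infinite planar grid. No simulation is involved. Guinness (2019) simulated with $\nu=1$, $\sigma^2=2$, $\alpha=0.2$ and $\Delta=1$. For those values \eqref{score} becomes
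\[
\frac{b+0.17922}{b^2+0.35844\,b+0.31908}=G(b),
\]
with solution $\bh\approx0.0165$. Thus $\ah\approx0.128$, and the fitted value of $\sigma^2\alpha^2$ is about $0.052$, against a true value of $0.08$.

For finer grids, the proof of Theorem \ref{t2} shows that $t=(\ah/\alpha)^2$ satisfies
\begin{align}\label{refined}
t\,e^{\beta t}=B_2^2\,\kappa^{2\beta-2}\{1+O(\kappa^2\log^2\kappa)\}.
\end{align}
Dropping the error term gives a ratio of fitted to true range of $2.4$, $4.9$ and $15$ at $\alpha\Delta=0.05$, $0.01$ and $0.001$.

Smoother fields are affected more strongly. For $\nu=2$, the leading non-polynomial term of the covariance is $-\|h\|^4\log\|h\|/(128\pi)$. Applying the stencil of $\lambda^3$ from Appendix \ref{appA} gives, for point values and $m=1$,
\[
c=\frac{324\log3+300\log5-960\log2}{128\pi}\approx0.431.
\]
The fitted range then grows like $\Delta^{-1.32}$.

\section{Discussion}\label{discussion}

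An approximation can reproduce a covariance function and still lead the likelihood to an arbitrarily wrong range. The effect is most relevant to finely gridded data with little or no noise, such as the output of numerical models, when the fitted range is given a physical interpretation.

Our results concern parameters and do not imply that predictions are poor. They assume a known mean and smoothness. Theorem \ref{t2}(c) is specific to the Neumann likelihood, and since it involves $\log n$, it may be a rough guide at practical sample sizes. Theorems \ref{t4} and \ref{t5} are statements about KL minimizers. We have not treated irregular locations, or the transition between those two theorems when the noise variance decreases with $\Delta$.

\appendix

\section{Extended Background}\label{appA}

In this appendix $p=2$ and $d\le3$. Here and below, $\ell=\log(1/\kappa)$, and $C$ denotes a constant that is independent of $\Delta$ and $n$ and may change from line to line. On $[-\pi,\pi]^d$ we have
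\begin{align}\label{lam}
4\|\theta\|^2/\pi^2\le\lambda\le\|\theta\|^2\le\lambda+\|\theta\|^4/12.
\end{align}

The first proposition reduces the global optimization to the sign of $U$ at two points.

\begin{proposition}[Bracketing]\label{p1}
Let $2\le n\le\infty$. If $0<b_1<b_2$ and $U(b_1)<0<U(b_2)$, then the estimates exist, are unique, and satisfy $b_1<\bh<b_2$.
\end{proposition}
\begin{proof}
In the variables $x=b/\sqrt s$ and $y=1/\sqrt s$, the criterion \eqref{lik} is
\[
x^2S_0+2xyS_1+y^2S_2-2\int\log(x+yz)\,dP(z),
\]
where $P$ is the eigenvalue distribution of $\Lambda_n$, or the distribution of $\lambda$ if $n=\infty$. The quadratic form is nonnegative and $P$ is not a point mass, so the criterion is strictly convex on $(0,\infty)^2$. The function $U$ has a zero in $(b_1,b_2)$. With $s$ as in \eqref{score}, this zero gives a critical point, which must be the unique minimizer.
\end{proof}

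\begin{proposition}[Moments]\label{p2}
As $\kappa\to0$,
\begin{align*}
d=1:&\quad m_0=\frac1{4\kappa^3},\quad m_1=\frac1{4\kappa}+O(1),\quad m_2=\frac23+O(\kappa);\\
d=2:&\quad m_0=\frac1{4\pi a},\quad m_1=\frac{\log(4/a)+1-2\gamma}{4\pi}+O(a\ell),\quad m_j=\mu_j+O(a\ell)\ \ (j=2,3,4);\\
d=3:&\quad m_0=\frac1{8\pi\kappa},\quad m_1=\frac6{8\pi}+O(\kappa),\quad m_2=\frac{60-24\sqrt2}{8\pi}+O(\kappa).
\end{align*}
\end{proposition}
\begin{proof}
Let $\phi(r)$ be the covariance of $Y$ at distance $r$. For fixed $r$, with $0\log0=0$,
\begin{align*}
d=1:&\quad \phi(r)=\frac{(1+\kappa r)e^{-\kappa r}}{4\kappa^3}=\frac1{4\kappa^3}-\frac{r^2}{8\kappa}+\frac{r^3}{12}+O(\kappa),\\
d=2:&\quad \phi(r)=\frac{\kappa rK_1(\kappa r)}{4\pi a}=\frac1{4\pi a}+\frac{r^2}{8\pi}\Big(\log\frac{\kappa r}2+\gamma-\frac12\Big)+O(a\ell),\\
d=3:&\quad \phi(r)=\frac{e^{-\kappa r}}{8\pi\kappa}=\frac1{8\pi\kappa}-\frac r{8\pi}+O(\kappa).
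\end{align*}
We have $m_j=\sum_h\lambda^j[h]\,\phi(\|h\|)$, where the $\lambda^j[h]$ are the Fourier coefficients of $\lambda^j$. In particular $m_0=\phi(0)$, $m_1=2d\{\phi(0)-\phi(1)\}$, and
\[
m_2=(4d^2+2d)\phi(0)-8d^2\phi(1)+4d(d-1)\phi(\sqrt2)+2d\,\phi(2).
\]
This gives the claims for $j\le2$. For $j\ge2$ the stencil annihilates quadratic polynomials, so for $d=2$,
\[
m_j=\frac1{8\pi}\sum_{h\ne0}\lambda^j[h]\,\|h\|^2\log\|h\|+O(a\ell).
\]
Up to the symmetries of the square, the coefficients are
\[
\begin{array}{c|rrrrrrrrr}
h&(0,0)&(1,0)&(1,1)&(2,0)&(2,1)&(3,0)&(2,2)&(3,1)&(4,0)\\\hline
\lambda^2&20&-8&2&1&0&0&0&0&0\\
\lambda^3&112&-57&24&12&-3&-1&0&0&0\\
\lambda^4&676&-400&216&112&-48&-16&6&4&1
\end{array}
\]
and summation gives $\mu_2=24\log2/(8\pi)$ and \eqref{mu}.
\end{proof}

\begin{proposition}[Sampling and Boundary Error]\label{p3}
For $\kappa\le1$,
\begin{align*}
S_0&=m_0+O_P(\kappa^{d-4}L^{-d/2}),\\
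S_1&=m_1+O_P(\kappa^{d-2}L^{-d/2}+m_1/n),\\
S_j&=m_j+O_P(n^{-d/2}+m_1/n),\qquad j=2,3,4.
\end{align*}
\end{proposition}
\begin{proof}
For $j=2i$, $n^dS_j$ is the sum of squares of $\Lambda_n^iY$. For $j=2i+1$, it is the sum of squared differences of $\Lambda_n^iY$ across the edges of the box. Define $S_j^\circ$ in the same way using the Laplacian of $\Z^d$, and, for odd $j$, all $d$ forward edges at each site of the box. Then $ES_j^\circ=m_j$ and $S_0^\circ=S_0$.

For $j\ge1$, the two sums differ in $O(n^{d-1})$ terms. Each such term is the square of a local linear combination of $Y$ whose coefficients are bounded and sum to zero. That combination is a bounded sum of nearest-neighbor increments, each of variance $m_1/d$. Hence $E|S_j-S_j^\circ|\le Cm_1/n$.

If $Z$ is a centered stationary Gaussian field with spectral density $\psi$, then the average of $Z^2$ over the box has variance at most $2n^{-d}\av{\psi^2}$, by Parseval's identity. From \eqref{f} and \eqref{lam}, $f_a\le C(a+\lambda)^{-2}$. Therefore
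\[
\operatorname{Var}S_j^\circ\le Cn^{-d}\av{(a+\lambda)^{2j-4}}.
\]
The average on the right is $O(\kappa^{d-8+4j})$ for $j=0,1$ and $O(1)$ for $j\ge2$. Substituting $n\kappa=\alpha L$ completes the proof.
\end{proof}

We use the classical formulas for $G$. For $d=1$, $G(b)=(b^2+4b)^{-1/2}$. For $d=2$, with $\mathbf K$ the complete elliptic integral of the first kind as a function of its modulus,
\begin{align}\label{G2}
G(b)=\frac{2}{\pi(4+b)}\mathbf K\Big(\frac4{4+b}\Big)=\frac1{4\pi}\log\frac{32}b+O\Big(b\log\frac1b\Big)\qquad(b\to0).
\end{align}

\begin{proposition}[Finite Grid Trace]\label{p4}
Let $\rho=n\sqrt b$. Then $0\le G_n(b)-G(b)\le1/(nb)$ for $d=1$, and $0\le G_n(b)-G(b)\le C(\rho^{-1}+\rho^{-2})$ for $d=2,3$. For $d=2$, uniformly in $0<\rho\le1$,
\[
G_n(b)=\rho^{-2}+\frac{\log n}{2\pi}+O(1).
\]
\end{proposition}
\begin{proof}
Let $q(t)$ be the average of $e^{-4t\sin^2(x/2)}$ over $x\in[0,\pi]$, and let $q_n(t)$ be its average over $x=\pi k/n$, $0\le k<n$. The function decreases in $x$, so $q\le q_n\le q+1/n$. Also $q\le\min(1,Ct^{-1/2})$, and
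\[
G_n(b)-G(b)=\int_0^\infty e^{-bt}(q_n^d-q^d)\,dt.
\]
For $d=2,3$ we have $q_n^d-q^d\le C(q/n+1/n^2)$. The first two claims follow.

For the last claim, the zero eigenvalue contributes $\rho^{-2}$ to $G_n(b)$. Since $\lambda(\pi k/n)\ge4\|k\|^2/n^2$, the contribution of the other eigenvalues changes by at most $\sum_{k\ne0}(4\|k\|^2)^{-2}<\infty$ when $b$ is raised to $n^{-2}$. Finally $G_n(n^{-2})=(2\pi)^{-1}\log n+O(1)$, by the second claim and \eqref{G2}.
\end{proof}

\section{Proofs for the Fitted Range}\label{appB}

In Theorems \ref{t1}--\ref{t3} and \ref{t6}, the infinite grid is the special case in which the errors in Propositions \ref{p3} and \ref{p4} vanish.

\begin{proof}[Proof of Theorem \ref{t1}]
Here $m_1/n=O(1/L)$, so Propositions \ref{p2} and \ref{p3} give $\kappa^3S_0\to1/4$, $\kappa S_1\to1/4$ and $S_2\to2/3$. Let $b=r^2a$ with $r>0$ fixed. Then $b^2S_0+2bS_1\to0$, and $\kappa G_n(b)\to1/(2r)$ by Proposition \ref{p4}. Hence
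\[
\kappa\,U(r^2a)\to\frac38(r^2+1)-\frac1{2r}.
\]
The limit is strictly increasing in $r$ and vanishes at $r_0$. Proposition \ref{p1}, applied on either side of $r_0$, gives $\ah/\alpha\to r_0$. Then \eqref{score} gives $\sh\to2/3$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{t2}]
Since $1/n=\kappa/(\alpha L)$ and $L$ is bounded below, Propositions \ref{p2} and \ref{p3} give
\[
S_0=O_P(1/a),\qquad S_1=m_1+O_P(1/L),\qquad S_2=1/\beta+O_P(\kappa\ell),
\]
with $m_1=O(\ell)$. Uniformly in $0<b\le a$, it follows that
\begin{align}\label{den}
b^2S_0+2bS_1+S_2=1/\beta+O_P(\kappa\ell).
\end{align}
Set $b_0=B_2^2\kappa^{2\beta}$, so that $b_0=o(a)$. By the definition of $B_2$,
\begin{align}\label{b0}
\beta m_1=\frac1{4\pi}\log\frac{32}{b_0}+O(a\ell).
\end{align}
For any deterministic $b=o(a)$, we obtain
\begin{align}\label{U2}
U(b)=\frac1{4\pi}\log\frac{32}{b_0}-G_n(b)+O_P(1/L)+o_P(1).
\end{align}
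Note that $\xi=n\kappa^\beta$, so $n\sqrt{b_0}=B_2\xi$.

In cases (a) and (b) we have $L\to\infty$, because $\beta>1$. For fixed $t>0$, \eqref{G2} and \eqref{U2} give
\[
U(tb_0)=\frac{\log t}{4\pi}-\{G_n(tb_0)-G(tb_0)\}+o_P(1).
\]
By Proposition \ref{p4}, the term in braces lies between $0$ and $C(t^{-1/2}\xi^{-1}+t^{-1}\xi^{-2})$. In case (a) it tends to zero, and Proposition \ref{p1} gives $\bh/b_0\to1$. In case (b), for a large constant $T$, we have $U(b_0/2)<0<U(Tb_0)$ with probability tending to one, and then $b_0/2<\bh<Tb_0$.

In case (c), set $b_1=2\pi/\{n^2\log(1/\xi)\}$. Then $n^2b_1\to0$, and $b_1=o(a)$ because $n^2a=(\alpha L)^2$. For fixed $t>0$, the last part of Proposition \ref{p4} and \eqref{U2} give
\[
U(tb_1)=\Big(1-\frac1t\Big)\frac{\log(1/\xi)}{2\pi}+O_P(1).
\]
Thus $\bh/b_1\to1$ by Proposition \ref{p1}. This is the claim, since $n^2\bh=(\ah L)^2$. For fixed $L$ we have $\log(1/\xi)=(\beta-1)\log n+O(1)$.

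In each case $\bh/a\to0$, and so $\sh\to1/\beta$ by \eqref{den}. Every subsequence has a further subsequence in one of the three cases, so these two limits hold in general.

Finally, on the infinite grid the error in \eqref{den} is $O(a\ell)$, and $\bh m_0=t/(4\pi)$ for $t=\bh/a$. By \eqref{G2} and \eqref{b0}, the equation $U(\bh)=0$ becomes $\beta t+\log t=\log(b_0/a)+O(a\ell^2)$, which is \eqref{refined}.
\end{proof}

\begin{proof}[Proof of Theorem \ref{t3}]
Propositions \ref{p2} and \ref{p3} give $8\pi\kappa S_0\to1$, $8\pi S_1\to6$ and $8\pi S_2\to60-24\sqrt2$. Let $b=t\kappa$ with $t>0$ fixed. Then $b^2S_0+2bS_1\to0$. Also $n\sqrt b\to\infty$, so $G_n(b)\to G(0)$ by Proposition \ref{p4}. Hence
\[
U(t\kappa)\to\frac{t+6}{60-24\sqrt2}-G(0)=\frac{t-B_3}{60-24\sqrt2}.
\]
Since $B_3>0$, Proposition \ref{p1} gives $\ah^2\Delta/\alpha=\bh/\kappa\to B_3$. The limit of $\sh$ follows from \eqref{score}.
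\end{proof}

Theorem \ref{t4} requires two lemmas. Guinness (2019) established the excess power at two frequencies. The first lemma shows that, in the limit $\kappa=0$, it is present at almost every frequency.

\begin{lemma}\label{l1}
For $d=2$ and $p\ge2$, $\lambda^pf_0<1$ almost everywhere.
\end{lemma}
\begin{proof}
We have $\lambda^pf_0=\sum_k(\lambda/\|\theta+2\pi k\|^2)^p$, and each ratio lies in $(0,1)$ for $\theta\ne0$. The sum therefore strictly decreases with $p$, and it suffices to take $p=2$. By symmetry, let $\theta=(2x,2y)$ with $0<y<x<\pi/2$. Put
\[
A=\sin^2x,\quad B=\sin^2y,\quad X_j=(x+\pi j)^2,\quad Y_k=(y+\pi k)^2,\quad \Sigma=\sum_{j,k\in\Z}(X_j+Y_k)^{-2}.
\]
We must show that $\Sigma<(A+B)^{-2}$. Recall that $\sum_j1/X_j=1/A$ and $\sum_k1/Y_k=1/B$.

For $k\neq0$, use $(X_j+Y_k)^2\ge4X_jY_k$. For $k=0$, use $X_j/(X_j+y^2)^2\le x^2/(x^2+y^2)^2$, which holds because $X_j\ge x^2>y^2$. These bounds give
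\[
A\Sigma\le\frac14\Big(\frac1B-\frac1{y^2}\Big)+\frac{x^2}{(x^2+y^2)^2}=\frac1{4B}-\frac{(x^2-y^2)^2}{4y^2(x^2+y^2)^2}.
\]
On the other hand,
\[
\frac{A}{(A+B)^2}=\frac1{4B}-\frac{(A-B)^2}{4B(A+B)^2}.
\]
It remains to compare the subtracted terms. The function $1/\sin^2z-1/z^2=\sum_{k\ne0}(z+\pi k)^{-2}$ is even and convex on $(-\pi,\pi)$, so it increases on $(0,\pi)$. Hence $(A-B)/(AB)\le(x^2-y^2)/(x^2y^2)$. Since $\sin z/z$ decreases, we also have $A/(A+B)\le x^2/(x^2+y^2)$. Multiplying these two inequalities and $\sqrt B<y$ gives
\[
0<\frac{A-B}{\sqrt B\,(A+B)}<\frac{x^2-y^2}{y\,(x^2+y^2)},
\]
as required.
\end{proof}

\begin{lemma}\label{l2}
In the setting of Theorem \ref{t4}, let $F_a=(a+\lambda)^pf$ and $H_{b,\eta}=(b+\lambda)^p(g_{b,m}+\eta)$. Fix $T<\infty$. Uniformly in $a,b\in[0,1]$, $\eta\in[0,T]$ and $\theta\ne0$,
\[
C^{-1}\le F_a,H_{b,\eta}\le C,\qquad |\partial_aF_a|+|\partial_bH_{b,\eta}|\le C,\qquad |F_0-1|+|H_{0,\eta}-1|\le C\lambda.
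\]
Moreover, $C^{-1}\le H_{b,0}\le C$ for all $b\ge0$.
\end{lemma}
\begin{proof}
Since $|\sin mz|\le m|\sin z|$, we have $\lambda_k\ge\lambda$ for all $k$. Also $\lambda_0\le\|\theta\|^2$. With \eqref{lam}, this gives $(4/\pi^2)^p\le H_{b,0}\le m^2$.

The $k=0$ terms of $F_a$ and $H_{b,\eta}$ are $\{(a+\lambda)/(a+\|\theta\|^2)\}^p$ and $\{(b+\lambda)/(b+\lambda_0)\}^p$. For averages, the first is multiplied by $w$, which is at least $(2/\pi)^4$ and equals $1+O(\lambda)$. These terms satisfy all three bounds, because $\lambda\le\lambda_0\le\|\theta\|^2\le\lambda+C\lambda^2$.

For $k\ne0$ we have $\|\theta+2\pi k\|\ge\pi\|k\|$ and $\lambda_k\ge4$. The remaining terms therefore sum to $(a+\lambda)^p$ or $(b+\lambda)^p$ times a nonnegative function that is bounded, together with its derivative in $a$ or $b$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{t4}]
Grouping the terms of \eqref{f} by the residue of $k$ modulo $m$ and applying Lemma \ref{l1},
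\[
f_0(\theta)=\sum_{k\in\{0,\dots,m-1\}^2}m^{-2p}f_0\big((\theta+2\pi k)/m\big)<\sum_k\lambda_k^{-p}=g_{0,m}(\theta)
\]
almost everywhere. Also $0<\bar f_0<f_0$ almost everywhere. For $m=1$, each term of $\lambda^pf_0$ and $\lambda^p\bar f_0$ decreases with $p$, as in Lemma \ref{l1}. This proves (a).

We prove (b) and (c) together; for (b), take $\eta=0$ throughout. Write $g=g_{b,m}+\eta$. After minimization over $s$, the criterion is
\[
\Phi(b,\eta)=\log\av{f/g}+\av{\log g},
\]
which extends continuously to $b=0$. By Lemma \ref{l2}, $\Phi(a,0)=O(1)$.

We first confine the set where $\Phi\le\Phi(a,0)$. Let $E=(b+1)^{-p}+\eta$. The last part of Lemma \ref{l2} gives $g\ge E/C$, so $e^\Phi\ge E\av{f/g}/C$. On the disc $\|\theta\|\le\kappa$ we have $f\ge a^{-p}/C$ and $g\le C(b^{-p}+\eta)$. Therefore
\[
e^{\Phi}\ge C^{-1}a^{1-p}\{b/(b+1)\}^p.
\]
For small $a$, this forces $b\le Ca^{1-1/p}\le C\sqrt a$ on that set. Next let $a\le\epsilon\le1$ and $\eta\ge m^2\epsilon^{-p}$. On $\{\lambda\ge\epsilon\}$ we have $g\le2\eta\le2E$, so
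\[
e^\Phi\ge C^{-1}\av{f\,1_{\{\lambda\ge\epsilon\}}}\ge C^{-1}\epsilon^{1-p}.
\]
For a small fixed $\epsilon$ this exceeds $e^{\Phi(a,0)}$. Thus, for small $a$, $\Phi$ attains its minimum over $b,\eta\ge0$, and every minimizer has $b\le C\sqrt a$ and $\eta\le T$ for a constant $T$.

All estimates below are uniform on this region. Define
\[
V=\frac{F_a}{H_{b,\eta}},\qquad z=\Big(\frac{b+\lambda}{a+\lambda}\Big)^p,\qquad J=\Big\langle\frac{Vz}{b+\lambda}\Big\rangle,\qquad c_\eta=\Big\langle\frac{F_0}{H_{0,\eta}}\Big\rangle,
\]
so that $f/g=Vz$ and $C^{-1}\le c_\eta\le c_0=c<1$. Lemma \ref{l2} gives $V=1+O(a+b+\lambda)$ and $\av V=c_\eta+O(a+b)$. Since $\partial_b\log H_{b,\eta}$ is bounded, for $b>0$ we have
\begin{align}\label{dPhi}
p^{-1}\partial_b\Phi=\frac{J}{\av{Vz}}-G(b)+O(1).
\end{align}

Suppose that $a\le b\le C\sqrt a$. Then $bG(a)\to0$, and $J\ge\av{V/(a+\lambda)}\ge G(a)-C$. The mean value theorem gives $z\le1+pbz/(b+\lambda)$, so $\av{Vz}\le\av V+pbJ$. Because $J/(\av V+pbJ)$ increases with $J$, and $G(b)\le G(a)$,
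\[
p^{-1}\partial_b\Phi\ge\frac{G(a)-C}{c_\eta+o(1)}-G(a)-C.
\]
This is positive for small $a$, since $c_\eta\le c<1$ and $G(a)\to\infty$. So every minimizer has $b<a$.

Suppose now that $0<b\le a$. Then $0\le1-z\le pa/(a+\lambda)$, which gives $\av{Vz}=c_\eta+O(a\ell)$. The same bound holds for $1-z^{(p-1)/p}$, and $\av{a/(a+\lambda)^2}=O(1)$, so
\[
J=\big\langle Vz^{(p-1)/p}/(a+\lambda)\big\rangle=G(a)+O(1).
\]
By \eqref{G2} and \eqref{dPhi},
\[
\frac{4\pi}{p}\,\partial_b\Phi=\frac1{c_\eta}\log\frac1a-\log\frac1b+O(1).
\]
The derivative is negative near $b=0$, so a minimizer has $b>0$ and $\partial_b\Phi=0$. Hence $C^{-1}a^{1/c_\eta}\le b\le Ca^{1/c_\eta}$. Taking $\eta=0$ proves (b), and $c_\eta\le c$ proves (c).
\end{proof}

\begin{proof}[Proof of Theorem \ref{t5}]
Write $\psi=f_a+\eta_0$, $\psi_0=g_a+\eta_0$ and $\psi_1=s(g_b+\eta)$. Lemma \ref{l2} gives $|f_a-g_a|\le C/(a+\lambda)$, so
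\[
|\psi/\psi_0-1|\le\frac{C(a+\lambda)}{1+\eta_0(a+\lambda)^2}\le C\eta_0^{-1/2}\to0.
\]
By \eqref{lam} and polar coordinates,
\[
\KL(\psi,\psi_1)\le\KL(\psi,\psi_0)\le C\int_0^\infty\frac{x^2\,dx}{(1+\eta_0x^2)^2}=O(\eta_0^{-3/2})=O(\kappa^3).
\]
Since $e^x-1-x\ge\min(1,x^2)/3$, the triangle inequality yields
\begin{align}\label{close}
\big\langle\min\{1,\log^2(\psi_1/\psi_0)\}\big\rangle=O(\kappa^3).
\end{align}
After the substitution $\theta=\kappa\omega$, the corresponding integral in $\omega$ is $O(\kappa)$. Every subsequence therefore has a further subsequence along which $(\psi_1/\psi_0)(\kappa\omega)\to1$ for almost every $\omega\in\R^2$. Now $\lambda(\kappa\omega)/a\to\|\omega\|^2$ and $a^2\eta_0\to0$, so for such $\omega$,
\[
a^2\psi_1(\kappa\omega)=s\{b/a+\lambda(\kappa\omega)/a\}^{-2}+a^2s\eta\to(1+\|\omega\|^2)^{-2}.
\]
Taking $\|\omega\|$ large shows that $a^2s\eta\to0$. Hence $s^{-1/2}\{b/a+\lambda(\kappa\omega)/a\}\to1+\|\omega\|^2$. Two distinct values of $\|\omega\|$ give $s\to1$ and $b/a\to1$, and these limits then hold along the full sequence. Finally, at fixed $\theta\neq0$, $g_a$ and $g_b$ are bounded while $\eta_0\to\infty$. So \eqref{close} also forces $\eta/\eta_0\to1$.
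\end{proof}

\begin{proof}[Proof of Theorem \ref{t6}]
The polynomial $W(x)=1+ux+vx^2$ is concave, with $W(0)=1$ and $W(8)>1$. It is therefore positive on $[0,8]$, which contains the spectrum of $\Lambda_n$. The matrix in the theorem has degree four in $\Lambda_n$, so each row is supported on the $41$ lags with $|h_1|+|h_2|\le4$.

The determinant of $W(\Lambda_n)$ does not involve the parameters. The new criterion is thus \eqref{lik}, up to a constant, with $S_j$ replaced by $S_j'=S_j+uS_{j+1}+vS_{j+2}$. Its quadratic form is still nonnegative, so Proposition \ref{p1} applies. Propositions \ref{p2} and \ref{p3}, with \eqref{uv}, give
\[
aS_0'\to\frac1{4\pi},\qquad S_1'=\frac{\log(32/a)-1}{4\pi}+o_P(1),\qquad S_2'=1+O_P(\kappa\ell).
\]
Let $b=ta$ with $t>0$ fixed. Then $b^2S_0'+2bS_1'+S_2'=1+O_P(\kappa\ell)$ and $n\sqrt b=\alpha L\sqrt t\to\infty$. By \eqref{G2} and Proposition \ref{p4},
\[
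4\pi\,U(ta)\to t-1+\log t.
\]
The limit is strictly increasing and vanishes at $t=1$. Hence $\bh/a\to1$ and $\sh\to1$, which by \eqref{g} means that $\ah\to\alpha$ and $\widehat\sigma^2\to\sigma^2$.
\end{proof}

\section*{References}
\begin{list}{}{\leftmargin=2em\itemindent=-2em\itemsep=1pt}
\item Besag, J. (1981). On a system of two-dimensional recurrence equations. \emph{J. R. Stat. Soc. B}, 43:302--309.
\item Besag, J. and Kooperberg, C. (1995). On conditional and intrinsic autoregressions. \emph{Biometrika}, 82:733--746.
\item Bolin, D. (2014). Spatial Mat\'ern fields driven by non-Gaussian noise. \emph{Scand. J. Stat.}, 41:557--579.
\item Bolin, D. and Kirchner, K. (2020). The rational SPDE approach for Gaussian random fields with general smoothness. \emph{J. Comput. Graph. Stat.}, 29:274--285.
\item \emph{Efficient estimation for Gaussian fields under infill asymptotics: a unified theory} (2026). arXiv:2612.19977.
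\item Guinness, J. (2019). Inverses of Mat\'ern covariances on grids. arXiv:1912.11914.
\item Kaufman, C. and Shaby, B. (2013). The role of the range parameter for estimation and prediction in geostatistics. \emph{Biometrika}, 100:473--484.
\item Lindgren, F., Rue, H., and Lindstr\"om, J. (2011). An explicit link between Gaussian fields and Gaussian Markov random fields: the stochastic partial differential equation approach (with discussion). \emph{J. R. Stat. Soc. B}, 73:423--498.
\item Rue, H. and Tjelmeland, H. (2002). Fitting Gaussian Markov random fields to Gaussian fields. \emph{Scand. J. Stat.}, 29:31--49.
\item Sanz-Alonso, D. and Yang, R. (2022). Finite element representations of Gaussian processes: balancing numerical and statistical accuracy. \emph{SIAM/ASA J. Uncertain. Quantif.}, 10. arXiv:2109.02777.
\item Symanzik, K. (1983). Continuum limit and improved action in lattice theories I. \emph{Nucl. Phys. B}, 226:187--204.
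\item Watson, G. N. (1939). Three triple integrals. \emph{Quart. J. Math.}, 10:266--276.
\item Whittle, P. (1954). On stationary processes in the plane. \emph{Biometrika}, 41:434--449.
\item Zhang, H. (2004). Inconsistent estimation and asymptotically equal interpolations in model-based geostatistics. \emph{J. Amer. Statist. Assoc.}, 99:250--261.
\end{list}

\end{document}
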